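# ON THE STRENGTH OF LIFTED ODD HOLE FACETS FOR RANDOM SET PACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

We determine the bound on the size of a packing given by all clique facets and all sequentially lifted odd hole facets, when the intersection graph is the random graph $G(n,p)$ with $p$ fixed. Lifting reduces the bound from order $n/\log n$ to order $\sqrt n$, the order of Lovász's semidefinite bound. We find the leading constant, except when $n$ lies just above a value at which a longer odd hole first appears. For $s\ge\sqrt{\ln n}$, and below the threshold at which holes of length $2s+1$ cease to exist, cliques and lifted holes of at most that length give asymptotically the same bound as all valid integral inequalities with right-hand side at most $s$. Finally, simultaneous lifting of odd holes gives an asymptotically exact bound on the same graphs.

## 1. Introduction

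Facets of set packing polyhedra are a standard tool of integer programming. That an inequality is a facet, however, says little about its effect on the linear programming bound. We measure this effect for the two oldest families of facets of the problem

$$\text{(P)}\qquad \max\ \mathbf 1x\quad\text{subject to}\quad Ax\le \mathbf 1,\quad x\in\{0,1\}^n,$$

where $A$ is a zero–one matrix. The solutions of (P) are the stable sets of the intersection graph $G=(N,E)$ of the columns of $A$. We write $P_I$ for their convex hull and $\alpha(G)$ for the optimal value.

Padberg [16] obtained facets of $P_I$ from the cliques of $G$ and from its odd holes, i.e., its chordless odd cycles of length at least five. For the latter he introduced what is now called sequential lifting. These facets have been used in cutting plane codes [11, 15]. Their combined strength is hard to assess, because each coefficient is the value of a packing problem that depends on all earlier coefficients and on the order of lifting.

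We take $G=G(n,p)$ with $0<p<1$ fixed, and put $q=1-p$. For $p=1/2$ our statements therefore concern almost all graphs. With high probability (whp), the clique inequalities and the odd holes give the following bounds.

| Treatment of the odd holes | Linear programming bound |
|---|---|
| Not lifted | $(1+o(1))\,n\ln(1/p)/(2\ln n)$ |
| Lifted sequentially, in all orders | between $(e\sqrt q-o(1))\sqrt{qn/p}$ and $(e+o(1))\sqrt{qn/p}$ |
| Lifted simultaneously | $(1+o(1))\,\alpha(G)=(2+o(1))\ln n/\ln(1/q)$ |

The first line follows from known results. If $\omega$ is the clique number, the constant vector $1/\omega$ is feasible, and $N$ can be covered by $(1+o(1))n/\omega$ cliques [3, 4]. The other two lines are proved here.

The closest earlier results concern other relaxations. Juhász [13] showed that Lovász's bound $\vartheta$ [14] has order $\sqrt n$ on $G(n,p)$. Feige and Krauthgamer [9] treated the Lovász–Schrijver semidefinite hierarchy on random graphs. Arora et al. [2] proved integrality gaps for node covering relaxations that include the unlifted odd cycle inequalities. Braun, Fiorini and Pokutta [6] bounded from below the size of linear formulations of random stable set problems. I know of no previous asymptotic estimate for the relaxation defined by all lifted odd holes.

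In Section 2 we bound what any integral inequalities with a small right-hand side can achieve. In Sections 3 and 4 we construct lifting orders that attain this bound. This gives the main result, Theorem 4.2, and shows that for $p\ge0.97$ Padberg's facets beat $\vartheta$ along an infinite sequence of values of $n$. Section 5 treats simultaneous lifting.

Throughout, $\log$ is to base $1/q$ and $x(U)=\sum_{v\in U}x_v$. Implied constants may depend on $p$ and on other parameters declared fixed. For the inequalities of Chernoff, Harris and Janson see [1, 12].

## 2. Inequalities with a small right-hand side

**Definition 2.1.** Let $C$ be a hole of length $2s+1$, and put $\beta_v=1$ for $v\in C$. Take the other nodes in any order. Give each node $v$ the coefficient $\beta_v=s-\max\beta(X)$, where $X$ ranges over the stable sets of nodes already treated, including those of $C$, that contain no neighbour of $v$. We call $\beta x\le s$ a *sequential lifting* of $C$.

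By [16, Theorem 3.3], this is a facet of $P_I$ with nonnegative integer coefficients. We consider three maxima of $x(N)$ over $x\ge0$:

- $z(G)$, subject to all clique inequalities and all sequential liftings of odd holes;
- $z_s(G)$, defined likewise with holes of length at most $2s+1$;
- $z_s^*(G)$, subject to all inequalities $\beta x\le r$ valid for $P_I$ with $\beta$ nonnegative and integral and $r\in\{1,\dots,s\}$.

Clearly $z_s^*\le z_s$ and $z\le z_s$.

We first record which holes are available. Their lengths are known (see [8]), but we need the error probability.

**Lemma 2.2.** *(i) Fix $\eta>0$. If $rpq^{s-1}\ge1+\eta$, then $G(r,p)$ has a hole of length $2s+1$ with probability $1-e^{-\Omega(s)}$.*

*(ii) Let $\sigma$ be the largest integer with $npq^{\sigma-1}>1$. Whp $G(n,p)$ has no odd hole longer than $2\sigma+1$.*

**Proof.** Put $\ell=2s+1$. The expected number of holes of length $\ell$ in $G(r,p)$ is
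$$\mu=r(r-1)\cdots(r-\ell+1)\,(pq^{s-1})^\ell/(2\ell).$$
For $r=n$, the sum over $s>\sigma$ is $O(1/\sigma)$. This proves (ii).

For (i), take $r$ minimal, so that $r=\Theta(q^{-s})$ and $\mu=e^{\Omega(s)}$. We estimate the variance divided by $\mu^2$. Pairs of $\ell$-sets with $j$ common nodes, $2\le j\le3\ell/4$, contribute at most
$$(\ell^2/r)^j\,p^{-j}q^{-\binom j2}=e^{-\Omega(sj)}.$$

Now condition on one hole and let $1\le i\le\ell/4$. Another hole sharing exactly $\ell-i$ of its nodes consists of $i$ new nodes and at most $i$ paths of the first hole. Each new node has at least $\ell-i-2$ non-neighbours among the common nodes. The expected number of such holes is at most $(\ell^4rq^{3\ell/4-2})^i=e^{-\Omega(si)}$. These pairs and the diagonal therefore contribute $O(1/\mu)$. Chebyshev's inequality gives (i). ∎

Define
$$m_k=k\,q^{-k/2}/e .$$
For $q=1/2$ this is the quantity familiar from the deletion argument for Ramsey numbers [1].

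**Lemma 2.3.** *Fix $\varepsilon>0$. Whp, for every $k\ge\frac12\sqrt{\ln n}$, every node set of $G(n,p)$ without a stable subset of size $k$ has at most $(1+\varepsilon)m_k$ nodes.*

**Proof.** Fix a set of $m=\lceil(1+\varepsilon)m_k\rceil$ nodes. For large $k$, its expected number of stable $k$-sets is
$$\mu=\binom mk q^{\binom k2}\ge m(1+\varepsilon)^k/k^2 .$$
By Janson's inequality, it has none with probability at most $\exp(-1/(2\sum_{j=2}^kd_j))$, where
$$d_j=\binom kj\binom{m-k}{k-j}\binom mk^{-1}q^{-\binom j2}.$$

For $j\le2k/3$ we have $d_j\le(k^2q^{-(j-1)/2}/m)^j$. This bound is log-convex in $j$ and is largest at $j=2$, where it is $O(k^4/m^2)$. For $j>2k/3$ we have $\mu d_j\le(kmq^j)^{k-j}\le1$. Hence the probability is at most
$$\exp\bigl(-m\min\{m,(1+\varepsilon)^k\}/k^{O(1)}\bigr)\le n^{-2m}.$$
Sum over the at most $n^m$ sets and over $k$. ∎

**Theorem 2.4.** *If $s\ge\sqrt{\ln n}$, then whp $z_s^*(G(n,p))\ge(e-o(1))\,nq^{(s+1)/2}$.*

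**Proof.** Assume the conclusion of Lemma 2.3. Let $\beta x\le r$ be one of the inequalities defining $z^*_s$, and put $k_0=\lfloor s/2\rfloor+1$. All coefficients are at most $r$. The support $U$ of $\beta$ has no stable set of size $r+1$. The set $U'=\{v:\beta_v\ge2\}$ has none of size $k_0$.

If $r\le s/2$, then $\beta(N)/r\le|U|\le(1+\varepsilon)m_{k_0}$. Otherwise
$$\beta(N)/r\le|U|/r+|U'|\le(1+\varepsilon)(m_{r+1}/r+m_{k_0}).$$
In both cases $\beta(N)/r\le(1+2\varepsilon)q^{-(s+1)/2}/e$ for large $n$. Thus the constant vector with entries $eq^{(s+1)/2}/(1+2\varepsilon)$ is feasible. ∎

## 3. Exchange trees and unit coefficients

To attain the bound of Theorem 2.4, we seek liftings that give coefficient one to nearly $m_{s+1}$ nodes. We use the following criterion.

**Lemma 3.1.** *Let $W$ contain a hole $C$ of length $2s+1$, and suppose that $\alpha(G[W])=s$. Suppose that $W\setminus C$ is ordered so that each of its nodes forms a stable set with $s-1$ nodes that are earlier or in $C$. Then some sequential lifting of $C$ has coefficient one throughout $W$.*

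**Proof.** Lift $W\setminus C$ first, in the given order. If the coefficients before $v$ equal one, the maximum in Definition 2.1 is at least $s-1$ by hypothesis. It is at most $s-1$ because $\alpha(G[W])=s$. ∎

We shall obtain the required stable sets by repeatedly exchanging one member for a neighbour. This operation is known as token sliding [10], and the edges it uses are critical in the sense of Chvátal's facet criterion [7]. The difficulty is to perform very many exchanges without creating a stable set of size $s+1$. We arrange the exchanges in a shallow tree, so that an occasional failure does little harm. This section describes the arrangement and involves no randomness.

Let $s$ be large, and put
$$g=\lfloor\sqrt s\rfloor,\qquad h=\lfloor s/g\rfloor,\qquad \rho=\lfloor h/3\rfloor,\qquad L=s^4 .$$
Partition $\{1,\dots,s\}$ into $h$ intervals with sizes between $g$ and $2g$. Name them $H_1,\dots,H_h$ so that $H_1,\dots,H_\rho$ are the second, fourth, …, $2\rho$-th intervals from the left.

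Consider the infinite rooted tree in which an element has two children if its depth is a positive multiple of $L$, and one child otherwise. We call its elements *steps* and denote the root by $0$. Every other step $t$ has a *batch* $J_t$. The child of the root has batch $H_1$. If a step has batch $H_a$, its first child has $H_{a+1}$ and its second child, if any, has $H_{a+1+\lfloor h/2\rfloor}$, with indices modulo $h$. A path of length at most $\rho$ meets at most one branching step. Consequently,

$$\text{distinct steps at distance at most }\rho\text{ have disjoint batches.}\tag{3.1}$$

**Definition 3.2.** An *exchange tree* is a finite subtree containing the root, with a *label* $i(t)\in J_t$ for each step $t\ne0$. It is *regular* if every descending path of $L$ non-root steps carries all $s$ labels.

We also regard $i(t)$ as the label of the edge from $t$ to its parent.

Let $C=c_0c_1\cdots c_{2s}$ be a hole. The *positions* are the nodes of $C$ and the steps $t\neq0$. Give $c_{2i-1}$ the label $i$. Each step has a *bag* containing one position of each label. The bag of the root is $S_0=\{c_1,c_3,\dots,c_{2s-1}\}$. The bag $S_t$ arises from the bag of the parent by replacing its member $u_t$ of label $i(t)$ with $t$. Finally, attach to the root an extra step $*$ with bag $S_*=C$. This step is not a position.

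The steps whose bags contain a given position form a subtree. In a regular exchange tree this subtree has at most $2L$ steps. If $\tau,\tau'\ne *$ are at distance $d$, then
$$|S_\tau\setminus S_{\tau'}|\ge\min\{d,\rho\}.\tag{3.2}$$
Indeed, the first $\min\{d,\rho\}$ edges on the path from $\tau$ have distinct labels, and a position that leaves the bag never returns.

Two positions are *tied* if they share a bag. In a regular exchange tree each position is tied to at most $\Delta=2L(2s+1)$ others. Connectedness of a set of positions refers to ties. Let $f(K)$ be the number of untied pairs in $K$. Call $K$ *admissible* if it contains no edge of $C$ and no pair $\{t,u_t\}$. In Section 4, only admissible sets can be stable, and $q^{f(K)}$ will bound the probability that $K$ is stable.

**Lemma 3.3.** *Every set $K$ of positions has a centre, i.e., a step $\tau$ with the following properties.*

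*(i) If $r=|K\setminus S_\tau|$, then $f(K)\ge r(r-1)/4$.*

*(ii) If $\tau=*$, then $r\le|K\cap(C\setminus S_0)|$.*

*(iii) If $K$ is connected and $|K|\ge2$, then $K$ meets $S_\tau$.*

**Proof.** For adjacent steps $\tau,\tau'$, let $a(\tau,\tau')$ count the members of $K\setminus S_\tau$ whose subtrees lie on the side of $\tau'$. Orient the edge towards $\tau$ if $a(\tau,\tau')<a(\tau',\tau)$, and arbitrarily in case of equality. Let $\tau$ be a sink, so that $a(\tau,\tau')\le a(\tau',\tau)$ for all its neighbours $\tau'$.

If $\tau=*$, this inequality is (ii). No member of $C\setminus S_0$ is tied to a position outside $C$, so $f(K)\ge r^2$.

If $\tau\ne*$, then $|S_\tau\setminus S_{\tau'}|\le1$, and hence $a(\tau',\tau)\le r-a(\tau,\tau')+1$. Thus each side of $\tau$ holds at most $(r+1)/2$ of the $r$ positions. Positions on different sides are untied, which gives (i).

A connected set disjoint from $S_\tau$ lies on one side of $\tau$. The same inequalities then give $|K|\le1$. ∎

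**Lemma 3.4.** *For large $s$, every admissible set $K$ of $s+1$ positions has $f(K)\ge\rho/5$.*

**Proof.** Suppose that $f(K)<\rho/5$. Put $a=|K\setminus C|$ and $b=|K\cap(C\setminus S_0)|$.

Assume first that $b=0$. Then two members of $K$ have the same label $i$. Their subtrees are disjoint, and the path joining these subtrees begins and ends with an edge of label $i$. The two edges are distinct because $K$ is admissible. By (3.1), the path is longer than $\rho$.

Let $\tau$ be a centre of $K$. By Lemma 3.3, $\tau\ne*$ and $r=O(\sqrt\rho)$. One of the two members, say $w$, has its subtree at distance more than $\rho/2$ from $\tau$. Apply (3.2) to the nearest step of that subtree. It shows that at least $\rho/2$ members of $S_\tau$ are untied to $w$. Since $K$ omits only $r-1$ members of $S_\tau$, we get $f(K)\ge\rho/2-r$, a contradiction.

Now assume that $b\ge1$. Since $K\cap C$ is stable, also $a\ge1$. From $f(K)\ge ab$ we get $a,b<\rho/5$. The set $K$ omits $a+b-1$ members of $S_0$. If some $t\in K\setminus C$ had depth at least $\rho$, then (3.2) would give $f(K)\ge\rho-a-b>\rho/5$.

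Hence the members $t$ of $K\setminus C$ have their labels in distinct intervals among $H_1,\dots,H_\rho$. The corresponding positions $u_t$ lie in $S_0\setminus K$. Delete these $a$ nodes and the edge $c_{2s}c_0$ from $C$. Each remaining path begins and ends outside $S_0$, and it contains at least $g$ nodes of $S_0$ by the choice of $H_1,\dots,H_\rho$.

In such a path, the only stable set larger than the set of its nodes in $S_0$ is the set of all its other nodes. That set is not contained in $K$, because $b\le g$. Therefore $|K\cap C|\le s-a$ and $|K|\le s$, a contradiction. ∎

**Lemma 3.5.** *Fix $0<\varepsilon<1$. Let $W$ be a set of at most $m=(1-\varepsilon)m_{s+1}$ positions of a regular exchange tree, and let $v\in W$. Then*
$$\sum_I q^{f(I)}\le e^{-\Omega(\sqrt s)},$$
*where $I$ ranges over the admissible subsets of $W$ of size $s+1$ that contain $v$.*

**Proof.** Put $k=s+1$. Let $Z_j$ be the maximum, over positions $w$, of the sum of $q^{f(K)}$ over connected admissible $j$-sets $K$ containing $w$.

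Let $j=k-i\ge2$. A set $K$ whose centre $\tau$ satisfies $|K\setminus S_\tau|=r$ can be specified as follows.

1. Choose a path of at most $r$ ties from $w$ to a member of $S_\tau$, and then choose $\tau$. There are at most $2L(\Delta+1)^r$ possibilities.
2. Choose $K\cap S_\tau$. If $\tau\ne*$, it omits $i+r-1$ members of the bag. If $\tau=*$, it is a stable set of $C$, determined by the $2(i+r)-1$ edges that it misses.
3. Choose the other $r$ members successively, each tied to one already chosen. There are at most $(k\Delta)^r$ possibilities.

There are thus $s^{O(r+i+1)}$ such sets. By Lemma 3.3,
$$Z_{k-i}\le\sum_r s^{O(r+i+1)}q^{r(r-1)/4}\le\exp\bigl(O(i\ln s+\ln^2s)\bigr).$$
For $i=0$, Lemma 3.4 also gives $f(K)\ge\rho/10+r(r-1)/8$. Hence $Z_k\le e^{-\Omega(\sqrt s)}$, which accounts for the connected sets $I$.

Next consider the sets $I$ with a component of size $k-i$, where $1\le i\le k/4$. Distinguishing whether $v$ lies in that component, we see that they contribute at most $2Z_{k-i}(mq^{k-i})^i$. Since $mq^{3k/4}\le kq^{k/4}$, the sum over $i$ is $e^{-\Omega(s)}$.

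In the remaining sets, all components $K$ have size below $3k/4$, and
$$q^{f(I)}\le\prod_Kq^{|K|(k-|K|)/2}.$$
A position lies in at most $\Delta^{2j-2}$ connected $j$-sets, as one sees by traversing a spanning tree. Put
$$\Phi(X)=\sum_{1\le j<3k/4}\Delta^{2j-2}q^{j(k-j)/2}X^j .$$
The contribution of these sets is at most the coefficient of $X^k$ in $\Phi(X)e^{m\Phi(X)}$. The first factor accounts for the component of $v$.

Evaluate at the constant $\xi=e\sqrt q/(1-\varepsilon)$. The first term of $\Phi(\xi)$ is $q^{s/2}\xi=k/m$. The terms are log-convex in $j$, so the others sum to at most $s^{O(1)}q^k$. Thus $\Phi(\xi)=O(q^{k/2})$ and $m\Phi(\xi)=k+o(1)$. The coefficient is at most
$$\xi^{-k}\Phi(\xi)e^{m\Phi(\xi)}=O\bigl((1-\varepsilon)^k\bigr).\qquad∎$$

## 4. Sequential lifting in random graphs

We now show that the different liftings of a single hole cover almost all nodes of a random graph, with almost no overlap.

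**Theorem 4.1.** *Fix $0<\varepsilon\le1/10$ and $c>0$. Let $s$ be large and $cq^{-s}\le b\le e^{s^2}$. Let $C$ be a hole of length $2s+1$ and $V$ a set of at most $b$ further nodes. Suppose that the pairs in $C\cup V$ that meet $V$ are edges independently with probability $p$. There is a randomized procedure that finds a set $B\subseteq V$ and at most $(1+4\varepsilon)b/m_{s+1}$ sequential liftings of $C$ such that:*

*(i) every node of $V\setminus B$ has coefficient one in one of the liftings;*

*(ii) the procedure uses no information about pairs inside $B$;*

*(iii) with probability at least $1-\exp(-s^{1/5})$, we have $|B|\le3bs^{-1/4}$.*

*Here a lifting is specified by an initial part of its order, which may be completed arbitrarily.*

**Proof.** *The tree.* Put
$$m'=\lfloor(1-2\varepsilon)m_{s+1}\rfloor,\qquad Q=\lceil(1+\varepsilon)b/m'\rceil,\qquad M=bs^{-1/4}.$$
For large $s$ we have $Q\le(1+4\varepsilon)b/m_{s+1}$. In the infinite tree of Section 3, choose $Q$ steps of depth $L(\lceil\log_2Q\rceil+1)$. Below each of them take a *block*, consisting of its first $m'$ proper descendants in breadth-first order. Our tree consists of the blocks and their ancestors. It has depth $s^{O(1)}$ and between $(1+\varepsilon)b$ and $2b$ non-root steps.

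Let $W_a$ consist of $C$, the $a$-th block, and the non-root ancestors of that block. Then $|W_a|\le(1-\varepsilon)m_{s+1}$. The *context* of a step consists of $C$, its non-root proper ancestors, and the earlier steps of its block, if it belongs to one.

*The procedure.* We treat the non-root steps in breadth-first order. Each receives a label, and we try to *fill* it with a node of $V$. The root counts as filled. The nodes of $C$ and the nodes filling steps are called *placed*, and are identified with their positions. We maintain a *pool*, initially $V$.

A step $t$ is *skipped* if its parent is unfilled, if the pool has fewer than $M$ nodes, or if the labels drawn so far violate regularity. Otherwise let $S$ be the bag of its parent, and let $S'$ consist of the members of $S$ with labels in $J_t$. Put $\pi=(1-1/g)pq^{s-1}$. Test the nodes $y$ of the pool in turn, as follows.

(a) Ask only whether $y$ has a neighbour in every set $S\setminus\{u\}$, $u\in S'$. If so, leave $y$ in the pool and go to the next node.

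(b) Otherwise remove $y$ from the pool and examine its pairs with $S$. Its neighbourhood in $S$ is empty or is $\{u\}$ for some $u\in S'$. In the latter case *select* $y$ with probability $\pi/\pi_u$. Here $\pi_u$ is the conditional probability, just before (a), that this neighbourhood equals $\{u\}$. If $y$ is not selected, discard it and go to the next node.

(c) If $y$ is selected, stop testing and give $t$ the label of $u$. Examine all pairs between $y$ and the placed nodes. If $y$ forms a stable set with $s$ placed nodes of the context of $t$, declare a *conflict* and discard $y$. Otherwise fill $t$ with $y$.

If $t$ is skipped or no node is selected, choose its label uniformly from $J_t$. At the end, let $B$ be the set of unplaced nodes.

Every pair about which we ask has a placed end, which proves (ii). The bags of filled steps are stable by induction. The placed nodes of $W_a$ contain no stable set of size $s+1$, since its last member would have caused a conflict. Lemma 3.1, applied to each $W_a$, proves (i).

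*The procedure is well defined.* We must check that $\pi_u\ge\pi$. Given the history, the pairs between a pool node $y$ and the placed nodes have their original product distribution, conditioned only on $y$ having a neighbour in every set of a certain family $\mathcal F_y$. This family consists of the sets used in earlier applications of (a) to $y$. The conditioning event is increasing.

Let $E_u$ be the event that the neighbourhood of $y$ in $S$ is $\{u\}$. Let $D_0$ and $D_1$ be the conditions imposed by the members of $\mathcal F_y$ that are disjoint from $S$ and that meet $S$, respectively. We argue as in [5]. The events $E_u$ and $D_0$ are independent, so Harris's inequality gives
$$\pi_u\ge\Pr(E_u)\Pr(D_1\mid E_u\cap D_0)\ge pq^{s-1}\Bigl(1-\sum_Fq^{|F\setminus S|}\Bigr).\tag{4.1}$$
The sum is over the sets $F\in\mathcal F_y$ that meet $S$ and omit $u$. The tree labelled so far is regular, so there are only $s^{O(1)}$ of them.

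Such a set has the form $F=S_{\tau'}\setminus\{u'\}$, where $\tau'$ is the parent of an earlier step $t'$. If $u'=u$, then $J_{t'}$ meets $J_t$. Otherwise $u\notin S_{\tau'}$, so an edge between $\tau'$ and the parent of $t$ carries the label of $u$. In both cases (3.1) shows that the two parents are at distance at least $\rho-1$. By (3.2), $|F\setminus S|\ge\rho-2$. The sum in (4.1) is therefore at most $1/g$, as required.

*The labels.* Given the past, each test selects its node with any specified label of $J_t$ with the same probability $\pi$. Hence the label of $t$ is uniform on $J_t$, whatever happened before $t$. It follows that the labels are independent, and that the labels after any step are independent of the history through that step. This is the purpose of the random rejection in (b).

A descending path of $L$ steps carries each batch at least $L/h-2$ times. It misses a given label with probability at most
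$$(1-1/(2g))^{L/h-2}\le e^{1-s^3/2}.$$
There are at most $2e^{s^2}$ such paths. The labelling is therefore regular with probability $1-e^{-\Omega(s^3)}$.

*Conflicts.* Condition on a regular labelling of the whole tree. Suppose that $y$ has just been selected at $t$. Its pairs with placed nodes outside $S$ still have a product distribution conditioned on an increasing event. By the preceding independence, conditioning on later labels does not change this distribution. For any set $Y$ of placed nodes outside $S$, Harris's inequality bounds the probability that $y$ has no neighbour in $Y$ by $q^{|Y|}$.

An earlier position is tied to $t$ exactly when it belongs to $S_t$. Let $I$ be admissible, and multiply the above bounds over its steps in their order. The probability that nodes are selected at all these steps, that all but the last are placed, and that the nodes of $I$ form a stable set, is at most $q^{f(I)}$. Every set causing a conflict is admissible. By Lemma 3.5, a conflict occurs at a given step with probability $e^{-\Omega(\sqrt s)}$.

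*Conclusion.* We now drop the conditioning on the labels. Say that a step *fails* if it is neither skipped nor filled. The probability that a step is not skipped and yet selects no node is at most
$$(1-g\pi)^M\le e^{-\Omega(s^{1/4})}.$$
So a given step fails, with the labelling regular, with probability $e^{-\Omega(s^{1/4})}$. Each step has $s^{O(1)}$ ancestors. By Markov's inequality, with probability $1-e^{-\Omega(s^{1/4})}$ the labelling is regular and at most $M$ steps fail or have a failed ancestor.

In that event the pool must fall below $M$. Otherwise at least $(1+\varepsilon)b-M>b$ steps would be filled. Moreover, at most $M$ nodes are discarded in conflicts.

It remains to count the nodes discarded in (b). By Harris's inequality, a test removes its node from the pool with probability at most $q^s+|J_t|pq^{s-1}$. It selects the node with probability $|J_t|\pi$. Given the past, each removed node is thus discarded in (b) with probability $O(1/g)$. There are at most $b$ removals. By Chernoff's bound, at most $M$ nodes are so discarded, except with probability $e^{-\Omega(M)}$. This proves (iii). ∎

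**Theorem 4.2.** *Fix $0<p<1$ and $\eta>0$. Let $s=s(n)$ be an integer with $s\ge\sqrt{\ln n}$ and $npq^{s-1}\ge1+\eta$. Then whp $G=G(n,p)$ satisfies*
$$z_s(G)=(e+o(1))\,nq^{(s+1)/2}\qquad\text{and}\qquad z_s^*(G)=(e+o(1))\,nq^{(s+1)/2}.$$

**Proof.** By Theorem 2.4, it suffices to bound $z_s$ from above. Fix $\varepsilon\le1/10$, and fix $\gamma>0$ with $(1-2\gamma)(1+\eta)>1$. Partition $N$ into a bounded number of parts, each of size $\Omega(n)$ and at most $\gamma n$. We show for each part $V$ that whp every $x$ feasible for $z_s$ satisfies
$$x(V)\le(1+4\varepsilon+o(1))\,e|V|q^{(s+1)/2}.\tag{4.2}$$

Put $b_1=|V|$ and $s_1=s$, and define
$$b_{j+1}=3b_js_j^{-1/4},\qquad s_{j+1}=\min\{s,\lfloor\log b_{j+1}\rfloor\}.$$
We use the $O(\ln n)$ indices $j$ that precede the first value $b_j<n^{1/3}$. For these indices $s_j\ge\sqrt{\ln n}$.

Choose disjoint sets $R_j\subseteq N\setminus V$ with $|R_1|=\lceil(1-2\gamma)n\rceil$ and $|R_j|=\lceil2b_j/p\rceil$ for $j\ge2$. This is possible because $\sum_{j\ge2}b_j=o(n)$. Examine the pairs inside each $R_j$. By Lemma 2.2, whp every $R_j$ contains a hole $C_j$ of length $2s_j+1$.

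Starting with $V_1=V$, apply Theorem 4.1 to $C_j$, $V_j$ and $b_j$, and let $V_{j+1}$ be the resulting set $B$. The pairs inside $V_{j+1}$ and those between $V_{j+1}$ and $C_{j+1}$ are still unexamined, so the theorem applies again. The total failure probability is $O(\ln n)\exp(-(\ln n)^{1/10})=o(1)$.

The right-hand sides of the liftings from round $j$ sum to at most $(1+4\varepsilon)e\,b_jq^{(s_j+1)/2}$. For $j\ge2$ this is $O(b_jq^{s/2}+\sqrt{b_j})$. The later rounds therefore contribute $o(nq^{s/2}+\sqrt n)$ in all. Fewer than $n^{1/3}$ nodes remain uncovered, and each satisfies $x_v\le1$.

Since $\sqrt n=O(nq^{s/2})$, adding these inequalities gives (4.2). Sum over the parts and let $\varepsilon$ tend to zero. ∎

**Corollary 4.3.** *Fix $0<p<1$. Let $\sigma$ be as in Lemma 2.2 and put $\kappa=npq^\sigma$, so that $q<\kappa\le1$. Whp*
$$(e-o(1))\sqrt{\kappa qn/p}\ \le\ z(G(n,p))\ \le\ (e+o(1))\sqrt{qn/p}.$$
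*Along any sequence of $n$ for which $\kappa$ stays bounded away from $q$, whp*
$$z(G(n,p))=(e+o(1))\sqrt{\kappa qn/p}.$$

**Proof.** Whp $z=z_\sigma$, by Lemma 2.2(ii). Theorem 2.4 gives the lower bound, and Theorem 4.2 gives the last assertion. For the general upper bound, take the largest $s$ with $npq^{s-1}\ge1+\eta$. Then $npq^s<1+\eta$. Apply Theorem 4.2 and let $\eta$ tend to zero. ∎

For $p=1/2$, the ratio $z/\sqrt n$ thus oscillates between $e/\sqrt2$ and $e$.

**Remark 4.4.** Juhász [13] proved that whp $\vartheta(G(n,p))$ lies between $(\frac12-o(1))\sqrt{qn/p}$ and $(2+o(1))\sqrt{qn/p}$. Hence $z$ and $\vartheta$ have the same order. Along a sequence with $\kappa\to1$ we have $\vartheta<z$ whp. If $q<1/(4e^2)$, in particular if $p\ge0.97$, we may instead let $\kappa$ tend to a limit strictly between $q$ and $1/(4e^2)$. Then $z<\vartheta$ whp. The ratio $\vartheta/z$ can be made larger than any constant by fixing $q$ small enough.

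For arbitrary graphs the facets can be much weaker.

**Example 4.5.** Take a graph $H$ on $d$ nodes whose stability number $\alpha$ and clique number $\omega$ are at most $2\log_2d$; see [1]. Let $G_0$ be a single node, and obtain $G_t$ by substituting $G_{t-1}$ for every node of $H$. Then $n=d^t$ and $\alpha(G_t)=\alpha^t$. An odd hole lies in one copy of $G_{t-1}$ or meets each copy at most once. Its length is therefore at most $d$.

Let $u(t,a)$ be the largest size of a node set of $G_t$ with stability number at most $a$. For $a\ge1$, the copies in which such a set has stability number $a$ form a clique of $H$. Hence
$$u(t,a)\le\omega\,u(t-1,a)+d\,u(t-1,a-1),$$
and by induction $u(t,a)\le\omega^t(1+dt)^a$. The constant vector $1/u(t,d)$ satisfies all inequalities defining $z$. For any $\varepsilon>0$, taking first $d$ and then $t$ large gives $z(G_t)/\alpha(G_t)\ge n^{1-\varepsilon}$.

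## 5. Simultaneous lifting

A *simultaneous lifting* of a hole $C$ of length $2s+1$ is any facet $\beta x\le s$ of $P_I$ with $\beta_v=1$ on $C$; see Zemel [17]. Its other coefficients may be fractional. Let $\hat z(G)$ be defined like $z(G)$, with all these facets included.

**Theorem 5.1.** *For fixed $0<p<1$, whp $\hat z(G(n,p))=(1+o(1))\,\alpha(G(n,p))$.*

**Proof.** We first observe that every valid inequality $\beta x\le s$ with $\beta_v=1$ on $C$ follows from nonnegativity and the simultaneous liftings of $C$. It is a nonnegative combination of facets, each of which must be tight at all $2s+1$ maximum stable sets of $C$. The incidence vectors of these sets are linearly independent. So each facet used, other than a nonnegativity constraint, restricts on $C$ to a positive multiple of $x(C)\le s$.

Fix $\varepsilon>0$ and a large integer $K$. Partition $N$ into nearly equal parts $R_1,\dots,R_K$. Let $s$ be the largest integer with $\lfloor n/K\rfloor pq^{s-1}\ge2$, so that $s=\log n-O(1)$. Examine the pairs inside the parts. Whp each $R_a$ contains a hole $C_a$ of length $2s+1$. Fix $s$ disjoint edges of each hole.

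Let $U_a$ consist of the nodes outside $R_a$ that are adjacent to both ends of at least $p^2s/2$ of the chosen edges of $C_a$. By Chernoff's bound, a node outside $R_a$ is missing from $U_a$ with probability at most $n^{-\delta}$, where $\delta>0$ depends only on $p$. For a fixed node these events are independent. Put $K_0=\lceil2/\delta\rceil$. Whp every node lies in at least $K-K_0$ of the sets $U_a$.

Let $Y\subseteq C_a$ have size $j\le s$, and put $t=\lceil2(s-j)+s^{2/3}\rceil$. The expected number of stable $t$-sets outside $R_a$ with no neighbour in $Y$ is at most
$$\bigl(nq^{\,j+(t-1)/2}\bigr)^t=e^{-\Omega(s^{4/3})}.$$
There are at most $K2^{2s+1}$ choices of $a$ and $Y$, so whp no such set exists.

Consider a stable set $X\cup Y$ with $\emptyset\ne X\subseteq U_a$ and $Y\subseteq C_a$. The definition of $U_a$ gives $s-|Y|\ge p^2s/2-1$. Hence
$$|X|\le2(s-|Y|)+s^{2/3}\le(2+\varepsilon)(s-|Y|).$$
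It follows that
$$x(C_a)+x(U_a)/(2+\varepsilon)\le s$$
is valid. Summing over $a$ gives $\hat z\le(2+\varepsilon)sK/(K-K_0)$. Finally, $\hat z\ge\alpha$, and $\alpha=(2+o(1))\log n$ whp [4]. Let $K$ grow and $\varepsilon$ tend to zero. ∎

## 6. Conclusions

Padberg observed that one odd hole can produce many facets through different lifting orders, and he regarded this as an obstacle to efficient algorithms. On random graphs it is also the source of their strength. In Theorem 4.2, the liftings of only $O(\ln n)$ holes match all integral inequalities with right-hand side at most $s$.

The bound stops at order $\sqrt n$ for two reasons. Sequential lifting produces integer coefficients, and the longest holes have a right-hand side of only about $\alpha(G)/2$. Theorem 5.1 shows that allowing fractional coefficients removes this limitation.

These results concern the strength of relaxations. We claim no polynomial algorithm for finding the required holes or for separating their liftings. The leading constant is left undetermined when $\kappa\to q$. Our proofs also need $p$ to be fixed, and it remains open whether $z(G(n,p))$ has order $\sqrt{n/p}$ for sparse random graphs.
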